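# Exact Noise on the Aggregate – Optimal Communication Rates for Federated Learning with Vector Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized quantizers allow a client in federated learning to use its compression error as privacy noise. In the Communication-Efficient and Privacy-Adaptable Mechanism (CEPAM), each of $K$ clients does so with its own seed. We ask how much communication is needed when the noise law is prescribed only for the sum of the gradients, and arbitrary vector quantizers and joint decoders are allowed. We reduce this question to a single-letter *splitting entropy*, which we then evaluate. With independent seeds, equal convolution roots are exactly optimal, for every $K$, for Gaussian, Laplace, spherical Laplace and hyperbolic secant noise. For Laplace noise the optimal rate is $K/2-\ln K+c+O(1/K)$ nats per coordinate per client, with $c$ explicit. With correlated seeds, we determine the rate up to $o(1)$ for all iid noise of finite variance. For Laplace noise it falls to $\frac12\ln K+c'$. This saving disappears if the server adds separately decoded gradients and every curious client must face the prescribed noise.

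## I. Introduction and Motivation

In federated learning (FL) [1], clients send gradients to a server, which releases their aggregate through the updated model. The messages should be short, and the release should be differentially private [2]. Quantizers with an exactly prescribed error distribution serve both purposes. Scalar ones were studied by Hegazy and Li [3] and vector ones by Ling and Li [4]. The latter are the basis of CEPAM [5], [6].

The two privacy theorems of Shiu and Ling [6, Section IV-A] have different forms. The Gaussian theorem concerns the aggregate, so each client supplies a $1/K$ share of the variance. The Laplace theorem concerns each client separately, so the aggregate carries $K$ full copies of the noise. Since the server is trusted, only the aggregate needs protection. This suggests a question: *what is the least communication with which $K$ independently seeded vector quantizers can put exactly one copy of a prescribed noise on the sum?*

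One candidate is to divide the noise into $K$ iid shares. For Laplace noise these are differences of gamma variables, as used by Ács and Castelluccia [7]. There are many other candidates. The shares could be unequal, they could depend on the seeds, and the server could add a correction that depends on everything it sees.

The closest earlier work is by Hegazy, Leluc, Li and Dieuleveut [8]. They formulated the aggregate problem and obtained upper bounds, both from iid shares and from a mixture decomposition selected by randomness common to all clients. The converse results in [3], [4] concern a single client. For several clients, the best lower bound that we know from the literature follows from the entropy power inequality. It grows like $\frac12\ln K$ per coordinate, whatever the noise.

This work gives matching bounds, including the constant term. Let $P$ be the squared clipping threshold per coordinate and $\sigma^2$ the noise variance per coordinate. As the model dimension and then $K$ grow, the optimal rates in nats per coordinate per client are as follows, where $\gamma_E$ is Euler's constant.

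| Noise on the sum | Seeds | Optimal rate |
|---|---|---|
| Gaussian | either | $\frac12\ln\frac{KP}{\sigma^2}+O(1/K)$ |
| Laplace | independent | $\frac K2-\ln K+\frac12\ln\frac{4\pi P}{e\sigma^2}+\gamma_E+O(1/K)$ |
| Laplace | correlated | $\frac12\ln\frac{KP}{\sigma^2}+\frac{\gamma_E}2+o(1)$ |

The main step is a sharp entropy inequality (Theorem 6), valid for every $K$. Its proof combines the majorant argument of Hardy and Littlewood [9] with the Gibbs inequality. Eskenazis, Nayar and Tkocz [10] used the Gibbs inequality in a related way to compare entropies of Gaussian mixtures.

Section II sets up the problem, and Section III describes the scheme. Section IV states the results, Section V illustrates their size, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

### Notations

Logarithms are natural, and a message of $j$ bits has length $j\ln2$ nats. We write $h$ for differential entropy, $\mu$ for Lebesgue measure, $B^m$ for the unit ball and $\psi$ for the digamma function. The Fourier transform of a pdf is $\hat p(t)=\int e^{i\langle t,x\rangle}p(x)\,dx$, and likewise for finite measures. The $K$-fold convolution of $g$ is $g^{*K}$. The letter $G$ denotes a standard Gaussian variable or vector, independent of everything else. A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a positive measure on $[0,\infty)$.

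### A. Federated Aggregation

We study one communication round. Client $k\in\{1,\dots,K\}$ holds a clipped gradient $x_k\in\gamma B^m$, and we put $P=\gamma^2/m$. The seeds $S_0,\dots,S_K$ do not depend on the inputs. Client $k$ knows $S_k$, and the server knows all the seeds.

Client $k$ sends a message $M_k$, a function of $(x_k,S_k)$, using a prefix-free code that may depend on $S_k$. The server outputs $Y$, a function of all messages and seeds. Any private randomness of a client can be included in its seed without changing the cost.

Let $m=Nn$, and let $f$ be a pdf on $\mathbb R^n$ with mean zero and $\int\|z\|^2f(z)\,dz=n\sigma^2<\infty$.

**Definition 1** (cf. [8]). A protocol is *exact* for $f$ if

$$Y-\sum_{k=1}^Kx_k\sim f^{\otimes N}\qquad\text{for all }x_1,\dots,x_K\in\gamma B^m. \tag{1}$$

Its *cost* is $\frac1K\sum_k\sup_{x_k}\mathbb E[\operatorname{length}(M_k)]$.

### B. Channel Simulation

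Define the increasing concave function $\Psi(D)=D+2\ln(D+3)+4$.

**Proposition 2** ([11, proof of Theorem 1]). *Fix a distribution $Q$. With shared randomness, an encoder that is given any distribution $p\ll Q$ can make a decoder output an exact sample of $p$. The message is prefix-free and has expected length at most $\Psi(D_{\rm KL}(p\|Q))$.*

The cited proof yields a positive integer index $I$ with $\mathbb E\ln I\le D_{\rm KL}(p\|Q)+2$. The stated length follows by using the Elias delta code.

### C. Differential Privacy

By (1), the release $Y$ has exactly the privacy of the additive mechanism with noise $f^{\otimes N}$. Besides the Gaussian, we consider two families.

The *variance-gamma* law on $\mathbb R^n$ with shape $\nu$ and scale $b$ is the law of $b\sqrt{2\Gamma_\nu}\,G$, where $\Gamma_\nu\sim\mathrm{Gamma}(\nu,1)$. Its characteristic function is $(1+b^2\|t\|^2)^{-\nu}$. The case $n=\nu=1$ is Laplace noise. The case $n=m$, $\nu=(m+1)/2$ is *spherical Laplace* noise, with density proportional to $e^{-\|z\|/b}$. This is the pure differential privacy mechanism adapted to $\ell_2$ clipping [12].

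The *generalized hyperbolic secant* law on $\mathbb R$ has characteristic function $(\cosh bt)^{-\nu}$. For $\nu=1$ its log-density is Lipschitz, so it also gives pure differential privacy.

In both families, the $K$-th convolution root is obtained by replacing $\nu$ with $\nu/K$.

### D. Problem Setting

**Threat model.** As in [6], the server is trusted, while the clients follow the protocol and may inspect the release. We consider three problems.

1. Find the infimum $L_{\rm ind}$ of the costs of exact protocols with independent seeds. This is the randomness model of CEPAM.
2. Find the corresponding infimum $L_{\rm cor}$ when the seeds may have any joint law.
3. Decide whether correlated seeds still help when the noise must be exact from the viewpoint of each client.

## III. Noise Splitting for FL

The scheme is specified by a decomposition of the noise.

**Definition 3.** A *split* of $f$ consists of a random variable $W$ and random vectors $Z_0,\dots,Z_K\in\mathbb R^n$ such that:

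- $Z_0$ is a function of $W$;
- given $W$, the vectors $Z_1,\dots,Z_K$ are independent and have mean zero and pdfs $p_1,\dots,p_K$;
- $Z_0+\dots+Z_K\sim f$.

The split is *independent* if $W=(W_0,\dots,W_K)$ has independent components and each $p_k$ depends only on $W_k$. Its *value* is $\frac1K\sum_k\mathbb E\,h(p_k)$. The *splitting entropies* $H_K^{\rm ind}(f)$ and $H_K^{\rm cor}(f)$ are the suprema of the value over independent splits and over all splits, respectively.

Conditional variances add, so every split satisfies

$$\sum_{k=1}^K\mathbb E\|Z_k\|^2\le n\sigma^2. \tag{2}$$

Its value is therefore well defined, possibly $-\infty$, and at most $\frac n2\ln(2\pi e\sigma^2/K)$. For Gaussian noise with covariance $\sigma^2I_n$, both splitting entropies attain this bound.

A split gives the following protocol.

*1. Initialization:* Draw $N$ iid copies of $W$, one for each block. For an independent split, put the copies of $W_k$ in $S_k$. For a general split, put all the copies of $W$ in every seed. Each client also receives independent randomness for Proposition 2.

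*2. Encoding at Client:* Client $k$ knows the pdfs $p_{k,1},\dots,p_{k,N}$ assigned to its blocks. It applies Proposition 2 to their product translated by $x_k$, with $Q=\mathcal N(0,(P+\sigma^2/K)I_m)$.

*3. Decoding at Server:* The server adds the $K$ decoded samples and then adds the copy of $Z_0$ belonging to each block.

The protocol is exact by Definition 3.

## IV. Performance Analysis

We first bound the entropy of a pdf using the modulus of its Fourier transform.

**Lemma 4.** *Let $p$ be a pdf on $\mathbb R^n$ with finite second moment, $\Lambda$ a finite symmetric positive measure, and $\varepsilon>0$. Then*

$$h(p)\le\varepsilon\int\|x\|^2p(x)\,dx-\int|\hat p|\,d\Lambda+\ln\int e^{\hat\Lambda(x)-\varepsilon\|x\|^2}dx .$$

*Proof.* Put $c=\overline{\hat p}/|\hat p|$, with $c=1$ where $\hat p=0$. Define

$$F(x)=\int c(t)e^{i\langle t,x\rangle}\Lambda(dt),\qquad w(x)=e^{-\varepsilon\|x\|^2}.$$

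The function $F$ is real and bounded, and $\int pF=\int|\hat p|\,d\Lambda$. Since $\hat w>0$ and $|c|=1$, every integer $j\ge1$ satisfies

$$\int wF^j=\int\hat w(t_1+\dots+t_j)\prod_{l=1}^jc(t_l)\,\Lambda(dt_l)\le\int w\hat\Lambda^j .$$

Summing the exponential series gives $\int we^F\le\int we^{\hat\Lambda}$. Now apply the Gibbs inequality $h(p)\le-\int p\ln q$ with $q=we^F/\int we^F$. ∎

### A. Compression

The splitting entropy determines the cost. The proof is in Appendix A.

**Theorem 5.** *Let $(L,H)$ be either $(L_{\rm ind},H_K^{\rm ind}(f))$ or $(L_{\rm cor},H_K^{\rm cor}(f))$. Then*

$$\frac m2\ln(2\pi eP)-NH-\frac12\ln m-1\;\le\;L\;\le\;\Psi\!\left(\frac m2\ln\Big(2\pi e\Big(P+\frac{\sigma^2}K\Big)\Big)-NH\right). \tag{3}$$

Apart from logarithmic terms for the whole vector, the bounds differ by $\frac12\ln(1+\sigma^2/(KP))$ per coordinate. They therefore meet at high resolution for every $K$, and at every fixed clipping threshold as $K\to\infty$.

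### B. Independent Seeds

Call a pdf $g$ on $\mathbb R^n$ *admissible* if it has finite variance and finite entropy, and if $g(x)=e^{-\ell(\|x\|^2)}$ for $x\ne0$ with $\ell'$ completely monotone. The density may be unbounded at the origin. Our main result is proved in Appendix B.

**Theorem 6.** *If $g$ is admissible and $|\hat f|\ge|\hat g|^K$ everywhere, then $H_K^{\rm ind}(f)\le h(g)$. In particular,*

$$H_K^{\rm ind}(g^{*K})=h(g).$$

For such noise, no choice of unequal shares, seed-dependent shares or server corrections improves on $K$ iid shares. The next proposition, proved in Appendix C, shows that this covers all the noise laws of Section II-C, for every $K$.

**Proposition 7.** *Isotropic Gaussian, variance-gamma and generalized hyperbolic secant densities are admissible for all values of their parameters.*

The resulting costs are computed in Appendix D.

**Corollary 8.** *Fix $P$ and $\sigma$.*

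*(a) For iid Laplace noise,*

$$\frac{L_{\rm ind}}m=\frac K2-\ln K+\frac12\ln\frac{4\pi P}{e\sigma^2}+\gamma_E+O\!\left(\frac1K+\frac{\ln(2Km)}m\right).$$

*(b) For iid hyperbolic secant noise, $L_{\rm ind}/m\le\ln K+O(1+\ln(2Km)/m)$.*

*(c) For spherical Laplace noise on $\mathbb R^m$, the splitting entropy $H_K^{\rm ind}$ is less than $K$ nats below that of isotropic Gaussian noise with the same variance.*

The term $-\ln K$ in (a) is a gain from vector quantization. Appendix D shows that the cost for $m=1$ is at least $K/2-O(1)$, so this gain is unbounded in $K$. Part (b) shows that pure differential privacy does not itself force linear growth. Part (c) shows that spherical noise incurs at most $K$ extra nats for the whole vector, compared with about $mK/2$ for iid Laplace noise.

### C. Correlated Seeds

Let $n=1$. Define

$$h_G(f)=\sup\Big\{\tfrac12\,\mathbb E\ln(2\pi eV):\ V\ge0,\ U+\sqrt V\,G\sim f\Big\}\in[-\infty,\infty),$$

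where the supremum is over joint laws of $(U,V)$. Up to a constant, this is the relative mixture entropy of [8], taken against a Gaussian. In [8], relative mixture entropy gives an upper bound on the cost. The following theorem supplies a matching converse and is proved in Appendix E.

**Theorem 9.** *For every pdf $f$ on $\mathbb R$ with mean zero and finite variance,*

$$\lim_{K\to\infty}\Big(H_K^{\rm cor}(f)+\tfrac12\ln K\Big)=h_G(f).$$

*If $f$ is the law of $\sqrt{V_0}\,G$, then $h_G(f)=\frac12\mathbb E\ln(2\pi eV_0)$.*

For Laplace noise, $V_0$ is exponential with mean $\sigma^2$, so $\mathbb E\ln V_0=\ln\sigma^2-\gamma_E$. Theorem 5 then gives the last row of the table in Section I. The entropy power inequality gives only the constant $\frac12\ln(\pi/e)\approx0.072$ in place of $\gamma_E/2\approx0.289$.

### D. Privacy Against Curious Clients

The scheme attaining Theorem 9 tells every client the variance $V$. From a client's viewpoint the noise is then Gaussian, and pure differential privacy is lost. For a server that adds separately decoded gradients, as in CEPAM, exactness for every client removes all benefit of correlation. The proof is in Appendix F.

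**Theorem 10.** *Let $K\ge2$ and $f=g^{*(K-1)}$, where $g$ is a pdf and $\hat g$ has no zeros. Allow arbitrarily correlated seeds, and let $Y=\sum_k\hat X_k$, where $\hat X_k$ is a function of $(M_k,S_k)$. In place of (1), require for all inputs and all $k$ that*

$$\sum_{j\ne k}(\hat X_j-x_j)\ \text{ has pdf }f^{\otimes N}\text{ and is independent of }S_k .$$

*Then $\hat X_k-x_k\sim g^{\otimes N}$ for all inputs and all $k$. The least cost of such protocols satisfies (3), with $H=h(g)$ and with $\sigma^2/(K-1)$ in place of $\sigma^2/K$.*

This theorem does not require $g$ to be admissible. For Laplace noise it gives Corollary 8(a) with $K-1$ in place of $K$.

## V. Numerical Evaluations

The table lists the excess rate over Gaussian noise of equal variance, in bits per coordinate per client. The entries come from Corollary 8 and Theorem 9, with remainder terms and the logarithmic terms of (3) omitted. The experiments of [6] use $K=30$ and $m=6422$.

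| $K$ | Laplace, independent seeds | Laplace, correlated seeds | Spherical Laplace, independent seeds, $m=6422$ |
|---|---|---|---|
| 30 | 16 | 0.42 | below 0.007 |
| 100 | 64 | 0.42 | below 0.023 |
| 1000 | 708 | 0.42 | below 0.23 |

## VI. Conclusion and Discussion

We expressed the cost of exact aggregate noise through a splitting entropy. With independent seeds we evaluated it exactly for the Gaussian, variance-gamma and hyperbolic secant families. With correlated seeds we found its asymptotics for every scalar noise density of finite variance.

Several questions remain open. Our bounds do not meet when $KP/\sigma^2$ stays bounded. We do not know $H_K^{\rm ind}$ exactly for noise without an admissible root, such as uniform noise. Finally, the encoder of Proposition 2 is not computationally efficient, and an efficient way to obtain the $\ln K$ gain would be useful.

## Appendix A: Proof of Theorem 5

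*Upper bound.* Use the protocol of Section III for a split of finite value, and put $s=P+\sigma^2/K$. Given the seeds, the divergence for client $k$ is

$$-\sum_{j=1}^Nh(p_{k,j})+\frac m2\ln(2\pi s)+\frac{\|x_k\|^2+\sum_j\int\|z\|^2p_{k,j}(z)\,dz}{2s}.$$

Bound $\|x_k\|^2$ by $mP$, and average over $k$ and the seeds. By (2), the last term averages to at most $m/2$. Apply Jensen's inequality to $\Psi$, and let the value of the split tend to $H$.

*Lower bound.* Run an exact protocol on inputs $X_1,\dots,X_K$ that are iid uniform on $\gamma B^m$ and independent of the seeds. Let $W_0=S_0$ and $W_k=(S_k,M_k)$. Given $W$, the inputs are independent. Each $X_k$ is uniform on the cell $C_k$ of inputs that produce $M_k$ under the seed $S_k$. Therefore

$$\mathbb E[\operatorname{length}(M_k)]\ge H(M_k\mid S_k)=\ln\mu(\gamma B^m)-\mathbb E\ln\mu(C_k). \tag{4}$$

For the $j$-th block, set

$$Z_k=\mathbb E[X_{k,j}\mid W]-X_{k,j},\qquad Z_0=Y_j-\sum_k\mathbb E[X_{k,j}\mid W].$$

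By (1), this is a split of $f$. It is independent when the seeds are independent. Let $p_{k,j}$ be its conditional pdfs. Subadditivity of entropy gives $\ln\mu(C_k)\le\sum_jh(p_{k,j})$.

Averaging (4) over $k$ shows that the cost is at least $\ln\mu(\gamma B^m)-NH$. By Stirling's formula, $\ln\mu(\gamma B^m)\ge\frac m2\ln(2\pi eP)-\frac12\ln m-1$. ∎

## Appendix B: Proof of Theorem 6

Take an independent split of $f$. Conditioning on $W$ gives

$$\hat f(t)=\mathbb E\Big[e^{i\langle t,Z_0\rangle}\prod_k\hat p_k(t)\Big].$$

The random pdfs $p_k$ are independent, so $|\hat f(t)|\le\prod_k\mathbb E|\hat p_k(t)|$. By the inequality of arithmetic and geometric means,

$$\frac1K\sum_k\mathbb E|\hat p_k(t)|\ge|\hat f(t)|^{1/K}\ge\hat g(t). \tag{5}$$

We next approximate $\ln g$ by functions to which Lemma 4 applies. Write $\ell'(u)=\int e^{-su}\rho(ds)$. For $r\ge1$, define $\ell_r$ by

$$\ell_r(1)=\ell(1),\qquad \ell_r'(u)=\int_{[0,r]}e^{-(s+1/r)u}\rho(ds).$$

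Then $0\le\ell_r'\uparrow\ell'$. Hence, for every $u>0$, the value $\ell_r(u)$ lies between $\ell(1)$ and $\ell(u)$ and tends to $\ell(u)$. Integrating gives, for a constant $c_r$,

$$-\ell_r(\|x\|^2)=c_r+\int_{[0,r]}\frac{e^{-(s+1/r)\|x\|^2}}{s+1/r}\,\rho(ds)=c_r+\hat\Lambda_r(x).$$

Here $\Lambda_r$ is a positive mixture of centered Gaussian measures. It is symmetric, and it is finite because $\rho([0,r])<\infty$.

Apply Lemma 4 to each $p_k$ with the measure $\Lambda_r$. Take expectations, average over $k$, and use (2) and (5). Since $\int\hat g\,d\Lambda_r=\int g\hat\Lambda_r$, the constant $c_r$ cancels and

$$\frac1K\sum_k\mathbb E\,h(p_k)\le\frac{\varepsilon n\sigma^2}K+\int g(x)\,\ell_r(\|x\|^2)\,dx+\ln\int e^{-\ell_r(\|x\|^2)-\varepsilon\|x\|^2}dx .$$

Let $r\to\infty$ with $\varepsilon$ fixed. The first integrand is dominated by $g\,(|\ell(1)|+|\ln g|)$, and the second by $(e^{-\ell(1)}+g)e^{-\varepsilon\|x\|^2}$. Both bounds are integrable. The right side therefore tends to

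$$\frac{\varepsilon n\sigma^2}K+h(g)+\ln\int g(x)e^{-\varepsilon\|x\|^2}dx\;\le\;\frac{\varepsilon n\sigma^2}K+h(g).$$

Letting $\varepsilon\to0$ proves the upper bound. When $f=g^{*K}$, it is attained by $Z_0=0$ and iid $Z_k\sim g$. ∎

## Appendix C: Proof of Proposition 7

For a Gaussian density, $\ell'$ is a positive constant. For the other two families we may take $b=1$.

*Variance-gamma.* The variance is finite. Conditioning on $\Gamma_\nu$ gives

$$h(g)\ge\frac n2\big(\ln(4\pi e)+\psi(\nu)\big), \tag{6}$$

so the entropy is finite as well. Put $a=\nu-n/2$, and let $\mathsf K_a$ be the modified Bessel function of the second kind. Then

$$g(x)\propto\int_0^\infty s^{a-1}e^{-s-\|x\|^2/(4s)}ds\propto\|x\|^a\,\mathsf K_a(\|x\|).$$

The identity $(z^a\mathsf K_a(z))'=-z^a\mathsf K_{a-1}(z)$ gives $\ell'=\frac12R_a$, where

$$R_a(u)=\frac{\mathsf K_{a-1}(\sqrt u)}{\sqrt u\,\mathsf K_a(\sqrt u)}.$$

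For $a\ge0$, the representation of Grosswald [13] and Ismail [14] states that

$$R_a(u)=\frac2{\pi^2}\int_0^\infty\frac{dy}{y\,(u+y)\,\big(\mathsf J_a^2(\sqrt y)+\mathsf Y_a^2(\sqrt y)\big)},$$

where $\mathsf J_a$ and $\mathsf Y_a$ are the Bessel functions. This is a positive mixture of the functions $1/(u+y)$, so it is completely monotone.

For $a<0$, use $\mathsf K_{-a}=\mathsf K_a$ and the recurrence $\mathsf K_{c+1}(z)=\mathsf K_{c-1}(z)+(2c/z)\mathsf K_c(z)$ with $c=|a|$. They give $R_a(u)=R_{|a|}(u)+2|a|/u$, which is again completely monotone.

*Generalized hyperbolic secant.* By [15] and the product formula for the gamma function,

$$g(x)=\frac{2^{\nu-2}}{\pi\Gamma(\nu)}\Big|\Gamma\Big(\frac{\nu+ix}2\Big)\Big|^2=g(0)\prod_{j\ge0}\Big(1+\frac{x^2}{(\nu+2j)^2}\Big)^{-1}. \tag{7}$$

Thus $\ell'(u)=\sum_{j\ge0}(u+(\nu+2j)^2)^{-1}$ is completely monotone. The density is bounded and has finite variance, so its entropy is finite. ∎

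## Appendix D: Proof of Corollary 8

By Theorem 6 and Proposition 7, we have $H_K^{\rm ind}(f)=h(g)$ in each case, where $g$ is the $K$-th root of $f$.

*(a)* Take $b=1$ and $\nu=1/K$. Let $Z=\sqrt{2\Gamma_\nu}\,G$ and $T=\ln|Z|$. A change of variables gives $h(Z)=\ln2+h(T)+\mathbb ET$. Since $\mathbb E\ln(2G^2)=-\gamma_E$ and $\psi(\nu)=-K-\gamma_E+O(1/K)$,

$$\mathbb ET=-\frac K2-\gamma_E+O(1/K).$$

Adding an independent variable does not decrease entropy, so

$$h(T)\ge h\big(\tfrac12\ln\Gamma_\nu\big)=-\ln2+\nu+\ln\Gamma(\nu)-\nu\psi(\nu)=\ln\frac K2+1+O(1/K).$$

For the reverse bound, put $A_\pm=\mathbb E\max(\pm T,0)$. Then $A_+\le\frac12\mathbb EZ^2=1/K$, and hence $A_-=K/2+O(1)$. Apply the Gibbs inequality with the continuous two-sided exponential density whose scales on the two half-lines are $\sqrt{A_\pm}\,(\sqrt{A_+}+\sqrt{A_-})$. It gives

$$h(T)\le1+2\ln\big(\sqrt{A_+}+\sqrt{A_-}\big)=\ln\frac K2+1+O(1/K).$$

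Restoring the scale,

$$h(g)=\ln b-\frac K2+\ln K+1-\gamma_E+O(1/K).$$

Substitute this into (3), with $\sigma^2=2b^2$.

*(b)* By (7) with $\nu=1/K$, we have $\sup g=g(0)=O(K)$. Hence $h(g)\ge-\ln K-O(1)$, and (3) applies.

*(c)* The root has shape $\nu=(m+1)/(2K)$ and variance $2b^2\nu=\sigma^2/K$ per coordinate. By (6) and the inequality $\ln\nu-\psi(\nu)<1/\nu$,

$$\frac m2\ln\frac{2\pi e\sigma^2}K-h(g)\le\frac m2\big(\ln\nu-\psi(\nu)\big)<K .$$

*Comparison with $m=1$.* Let $p$ be uniform on a set of measure $\lambda\le2\gamma$. Use $|\hat p|\le1$ below $t=2/\lambda$, and the Cauchy–Schwarz inequality with Plancherel's identity above it. This gives

$$\int_{1/\gamma}^\infty|\hat p(t)|\frac{dt}t\le\ln\frac{2\gamma}\lambda+\sqrt{\frac\pi2}.$$

Applying this to the cells in (4), and using (5), we obtain for Laplace noise

$$L_{\rm ind}\ge\int_{1/\gamma}^\infty(1+b^2t^2)^{-1/K}\frac{dt}t-2\ge\frac K2\Big(1+\frac{b^2}{\gamma^2}\Big)^{-1/K}-2=\frac K2-O(1).\qquad∎$$

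## Appendix E: Proof of Theorem 9

*Lower bound.* Suppose that $U+\sqrt V\,G\sim f$ and $\mathbb E\ln V>-\infty$. Take $W=(U,V)$, $Z_0=U$ and $p_k=\mathcal N(0,V/K)$. This shows that $H_K^{\rm cor}(f)+\frac12\ln K\ge h_G(f)$ for every $K$.

*Upper bound.* Take any sequence of splits with $K\to\infty$ and finite values $a_K$. We extract a Gaussian component from each split.

Let $\delta=K^{-1/4}$, $I_k=\mathbf 1\{|Z_k|\le\delta\}$ and $W'=(W,I_1,\dots,I_K)$. Given $W'$, the variables $Z_k$ remain independent. Let $v_k$ be their conditional variances, and put $V_K=\sum_kI_kv_k$. By (2) and Markov's inequality,

$$\sum_k\mathbb Ev_k\le\sigma^2,\qquad q:=\frac1K\sum_k\mathbb P(I_k=0)\le\frac{\sigma^2}{\sqrt K}.$$

Conditioning on $I_k$ and using the Gaussian maximum entropy bound gives

$$\mathbb E\,h(p_k)\le H(I_k)+\tfrac12\mathbb E\ln(2\pi ev_k).$$

The average of the $H(I_k)$ is at most the binary entropy of $q$, which tends to zero.

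Fix $\eta>0$. Since $\ln(1+y)\le\sqrt y$ for $y\ge0$,

$$\ln(Kv_k)\le\ln(\eta+KI_kv_k)+(1-I_k)\sqrt{Kv_k/\eta}.$$

Average over $k$ and take expectations. By concavity, the first term contributes at most $\mathbb E\ln(\eta+V_K)$. By the Cauchy–Schwarz inequality, the second contributes at most $\sqrt{q\sigma^2/\eta}$. Therefore

$$a_K+\tfrac12\ln K\le\tfrac12\mathbb E\ln\big(2\pi e(\eta+V_K)\big)+o(1). \tag{8}$$

Now write $Z_0+\dots+Z_K=U_K+T_K$, where

$$T_K=\sum_kI_k\big(Z_k-\mathbb E[Z_k\mid W']\big).$$

Given $W'$, the variables $U_K$ and $T_K$ are independent, and $T_K$ has mean zero and variance $V_K$. Hence $\mathbb EU_K^2+\mathbb EV_K=\sigma^2$.

Each summand of $T_K$ is bounded by $2\delta$ and has conditional standard deviation at most $\delta$. Replace the summands one at a time by Gaussians with the same conditional variances, as in Lindeberg's method. Taylor's formula to third order gives

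$$\big|\hat f(t)-\mathbb E\,e^{itU_K-V_Kt^2/2}\big|\le|t|^3\delta\sigma^2 .$$

The pairs $(U_K,V_K)$ are tight. Choose a subsequence along which $a_K+\frac12\ln K$ tends to its limit superior and $(U_K,V_K)$ converges in law to some $(U,V)$. The last display shows that $U+\sqrt V\,G\sim f$.

Since $\mathbb EV_K\le\sigma^2$, the variables $\ln(\eta+V_K)$ are uniformly integrable. Pass to the limit in (8), and then let $\eta\downarrow0$. This gives

$$\limsup_{K\to\infty}\big(a_K+\tfrac12\ln K\big)\le\tfrac12\mathbb E\ln(2\pi eV)\le h_G(f).$$

*Scale mixtures.* Suppose that $U+\sqrt V\,G$ and $\sqrt{V_0}\,G$ both have pdf $f$. For every $s>0$,

$$\mathbb Ee^{-sV}\ge|\hat f(\sqrt{2s})|=\mathbb Ee^{-sV_0}.$$

The identity $\ln(1+v/\eta)=\int_0^\infty e^{-\eta s}(1-e^{-sv})\,ds/s$ then gives $\mathbb E\ln(\eta+V)\le\mathbb E\ln(\eta+V_0)$. Letting $\eta\downarrow0$ shows that the pair $(0,V_0)$ attains $h_G(f)$. ∎

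## Appendix F: Proof of Theorem 10

Fix the inputs. Put $Z_k=\hat X_k-x_k$ and $E=\sum_kZ_k$. Each $E-Z_k$ has pdf $f^{\otimes N}$ and is independent of $Z_k$, because $Z_k$ is a function of $S_k$. Since $\sum_k(E-Z_k)=(K-1)E$, the vectors $E$ and $Z_k$ are integrable.

Let $\Phi$, $A_k$ and $\chi$ be the characteristic functions of $E$, $Z_k$ and $g^{\otimes N}$. Independence gives $\Phi=A_k\chi^{K-1}$. As $\chi$ has no zeros, all the $A_k$ equal one function $A$. Using the same independence in each term of the sum,

$$\nabla\Phi(t)=\sum_k\mathbb E\big[iZ_ke^{i\langle t,Z_k\rangle}e^{i\langle t,E-Z_k\rangle}\big]=K\chi(t)^{K-1}\nabla A(t).$$

Differentiating $\Phi=A\chi^{K-1}$ and comparing gives $\chi\nabla A=A\nabla\chi$. Thus $A/\chi$ is constant, and it equals $1$ at the origin. So $Z_k\sim g^{\otimes N}$.

Now take uniform random inputs as in Appendix A. Then

$$\mathbb E\ln\mu(C_k)=h(X_k\mid M_k,S_k)\le h(\hat X_k-X_k)=Nh(g),$$

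and (4) gives the lower bound. For the upper bound, let the clients independently simulate additive noise $g^{\otimes N}$ by Proposition 2, with $Q=\mathcal N(0,(P+\sigma^2/(K-1))I_m)$. The divergence calculation of Appendix A gives the stated cost. ∎
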